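\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Pb}{\mathcal{P}_{b}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Li}{\mathbb{L}_{\infty}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{Decomposable Pseudodistances under Gross Errors:\\
A Classification and the Uniqueness of the R\'{e}nyi Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Broniatowski and Vajda (2009) proved that decomposable pseudodistances give
Fisher consistent estimators, and that their R\'{e}nyi estimators of normal
scale are not influenced by distant outliers. We determine all regular
decomposable pseudodistances whose Fisher consistency on one part of the
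observation space survives arbitrary gross errors on the rest. No integral
form of the pseudodistance is assumed. We prove that\medskip\newline
\textbf{(i)} the property holds for an infinite-dimensional extension of the
R\'{e}nyi family, which we call \textsl{Orlicz pseudodistances},\newline
\textbf{(ii)} there are no other solutions, even if the property is required
only of the influence functions,\newline
\textbf{(iii)} the estimate on each part depends only on the data from that
part exactly for the \textsl{weighted R\'{e}nyi criteria}, and\newline
\textbf{(iv)} the only affine equivariant solutions on $\R^{d}$ are the
\textsl{R\'{e}nyi pseudodistance estimators} and the MLE.\medskip\newline
The results are applied to the normal family.
\end{abstract}

\tableofcontents

\section{BASIC CONCEPTS AND RESULTS}

Let $(\X,\mathcal{A},\nu)$ be a nonatomic probability space and write
$Q\cdot f=\int f\,\dd Q$. A set is \textsl{nonnull} if its $\nu$-measure is
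positive, and \textsl{proper} if its complement is nonnull too. Relations
between sets and between elements of $\Li=\Li(\nu)$ hold modulo null sets. If
$f$ is a real measurable function with $\nu\cdot e^{f}<\infty$, then $P_{f}$
is the law with $\nu$-density $e^{f}/\nu\cdot e^{f}$. We put
\[
\Pb=\{P_{f}:f\in\Li\}.
\]

Broniatowski and Vajda (2009), cited below as BV, call a pseudodistance on a
family $\PP$ decomposable if
$\DD(P,Q)=\DD^{0}(P)+\DD^{1}(Q)+Q\cdot\rho_{P}$. With
$S_{P}=-\DD^{0}(P)-\rho_{P}$, this notion takes the following form.

\paragraph{Definition 1.1.}
A \textsl{criterion} on $\PP$ is a system of functions $S_{P}$, $P\in\PP$,
integrable under all members of $\PP$, such that
\begin{equation}
\DD(P,Q):=Q\cdot(S_{Q}-S_{P})>0\quad\text{for all }P\neq Q\text{ in }\PP.
\label{proper}
\end{equation}
Then $\DD$ is a \textsl{decomposable pseudodistance}. The
\textsl{estimates} at a law $Q$ in a subfamily of $\PP$ are the maximizers of
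$Q\cdot S_{P}$ over this subfamily. The criteria $S_{P}$ and
$\gamma S_{P}+\varphi$, where $\gamma>0$ and the function $\varphi$ does not
depend on $P$, are called \textsl{equivalent}.\medskip

Criteria are the strictly proper scoring rules of Gneiting and Raftery (2007).
By (\ref{proper}), the estimate at a member $Q$ of the subfamily is $Q$. This
is the Fisher consistency in Theorem 3.1 of BV. Their two principal examples
use densities $p$ with respect to a $\sigma$-finite measure $\lambda$ and an
order $\alpha>0$. The \textsl{power criterion} of Basu et al.\ (1998) is
\begin{equation}
S_{P}=\frac{p^{\alpha}}{\alpha}-\frac{1}{1+\alpha}\int p^{1+\alpha}\dd\lambda ,
\label{power}
\end{equation}
and the \textsl{R\'{e}nyi criterion} is
\begin{equation}
S_{P}=p^{\alpha}\Big(\int p^{1+\alpha}\dd\lambda\Big)^{-\alpha/(1+\alpha)}.
\label{renyi}
\end{equation}
The R\'{e}nyi pseudodistance in Theorem 3.3.1 of BV equals
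$\alpha^{-1}\ln(Q\cdot S_{Q}/Q\cdot S_{P})$ for (\ref{renyi}), so it has the
same estimates. Its influence function is the subject of their Theorem 3.3.3.
In the normal scale model this function tends to zero at infinity, whereas
that of (\ref{power}) does not (BV, Conclusions 3.2.1 and 3.4.1). The next
definition gives an exact form, meaningful in any model, to the requirement
that errors in one region should not bias the fit in another.

\paragraph{Definition 1.2.}
Let $A$ be proper and $B=A^{c}$. A family is \textsl{stratified} if it is of
the form
\begin{equation}
\{\pi R+(1-\pi)N:\ R\in\mathcal{R},\ N\in\mathcal{N},\ 0<\pi<1\},
\label{strat}
\end{equation}
where $\mathcal{R}$ and $\mathcal{N}$ are families of laws on $A$ and on $B$.
A criterion is \textsl{stratum consistent} at $Q$ if, in every stratified
subfamily with $Q(A)>0$ and $Q(\cdot|A)\in\mathcal{R}$, every estimate $P$ at
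$Q$ satisfies $P(\cdot|A)=Q(\cdot|A)$.\medskip

Neither the mass nor the shape of $Q$ on $B$ is restricted here. In Section 2
we prove stratum consistency for a class of criteria containing (\ref{renyi}).
Our main result, Theorem 3.1, says that this class contains every regular
criterion with this property. Section 4 derives from it two converses to the
R\'{e}nyi construction of BV.

The closest earlier results known to us are the uniqueness theorems of
Fujisawa and Eguchi (2008), Eguchi, Komori and Kato (2011) and Kanamori and
Fujisawa (2014). They single out (\ref{renyi}), or the wider class of H\"{o}lder
scores, by small bias under heavy contamination, by scale invariance or by
affine invariance. They start from an objective function of the form
$\psi(\int qU(p)\,\dd\lambda,\int V(p)\,\dd\lambda)$. The recent optimality
results of Roy et al.\ (2026) also concern a prescribed class of formulas. We
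allow $S_{P}(x)$ to depend in any smooth way on $x$ and on the whole law $P$,
and we derive the formula from the behaviour of the estimator. Our hypotheses
are thus of a different kind from theirs. Smoothness is understood as follows.

\paragraph{Definition 1.3.}
A criterion on $\Pb$ is \textsl{regular} if the map $f\mapsto S(f):=S_{P_{f}}$
from $\Li$ to $\Li$ is twice continuously Fr\'{e}chet differentiable and
bounded on bounded sets, and if the form
\[
I_{f}(u,v)=P_{f}\cdot(u\,L_{f}v),\qquad L_{f}:=S^{\prime}(f),
\]
satisfies $I_{f}(v,v)>0$ for every nonconstant $v\in\Li$.\medskip

This corresponds to the twice differentiable objective and the invertible
information matrix in Theorem 1.1 of BV. The criteria (\ref{power}) and
(\ref{renyi}) are regular if $\dd\nu/\dd\lambda$ is bounded. For every regular
criterion,
\begin{equation}
L_{f}1=0,\qquad P_{f}\cdot L_{f}v=0,\qquad
I_{f}(u,v)=-P_{f}\cdot S^{\prime\prime}(f)(u,v).\label{basic}
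\end{equation}
The first relation holds since $P_{f+a}=P_{f}$ for constants $a$. The second is
the first order condition in (\ref{proper}), and the third is its derivative
in $f$. In particular, $I_{f}$ is symmetric.

We shall need the influence function only in the simplest stratified families
\begin{equation}
\{P_{f+\theta\one_{F}+\eta\one_{B}}:(\theta,\eta)\in\R^{2}\},\label{two}
\end{equation}
where $f\in\Li$, $F\subset A$, and $F$, $A\setminus F$, $B$ are nonnull. The
conditional law on $A$ is parametrized by $\theta$.

\paragraph{Theorem 1.1.}
Let $S$ be regular, $P=P_{f}$, $H=P(\cdot|E)$ for a nonnull $E$, and
$Q_{\varepsilon}=(1-\varepsilon)P+\varepsilon H$. For small
$\varepsilon\geq0$ the family (\ref{two}) contains a unique estimate
$(\theta_{\varepsilon},\eta_{\varepsilon})$ at $Q_{\varepsilon}$, and
$\theta_{\varepsilon}=\varepsilon\,H\cdot\IF+o(\varepsilon)$. Here
\begin{equation}
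\IF=J^{-1}(L_{f}\one_{F}-\beta L_{f}\one_{B}),\label{if}
\end{equation}
with $\beta=I_{f}(\one_{F},\one_{B})/I_{f}(\one_{B},\one_{B})$ and
$J=I_{f}(\one_{F},\one_{F})-\beta I_{f}(\one_{F},\one_{B})>0$.

\paragraph{Proof.}
Let $P^{\prime\prime}=(1-t)Q+tP^{\prime}$ with $0<t<1$. The function
$S_{P^{\prime\prime}}-S_{P^{\prime}}$ has nonnegative mean under
$P^{\prime\prime}$ and nonpositive mean under $P^{\prime}$. Its mean under $Q$
is therefore nonnegative, that is,
\begin{equation}
\DD(P^{\prime},Q)\geq\DD(P^{\prime\prime},Q).\label{segment}
\end{equation}
All laws in the theorem belong to the open finite-dimensional simplex of laws
$P_{f+u}$ with $u$ constant on the cells generated by $F,A,E$. The family
(\ref{two}) is closed in this simplex. Take a closed ball with center $P$
inside the simplex. By compactness, $\DD(P^{\prime\prime},Q)$ is bounded away
from zero for $P^{\prime\prime}$ on its boundary and $Q$ near $P$. By
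(\ref{segment}), the same bound holds outside the ball. Since
$\DD(P,Q_{\varepsilon})\rightarrow0$, estimates exist for small $\varepsilon$
and all of them tend to $P$.

By (\ref{basic}), the Hessian of
$Q_{\varepsilon}\cdot S(f+\theta\one_{F}+\eta\one_{B})$ in $(\theta,\eta)$ at
$\theta=\eta=\varepsilon=0$ is minus the matrix of $I_{f}$ on
$\one_{F},\one_{B}$. This matrix is positive definite. The derivative of the
gradient in $\varepsilon$ is $H\cdot(L_{f}\one_{F},L_{f}\one_{B})$. The implicit
function theorem gives the uniqueness and (\ref{if}).\eop

\section{ORLICZ PSEUDODISTANCES}

A \textsl{generator} is a real function $h(x,t)$ on $\X\times\R$ which is
measurable in $x$, and continuous and strictly increasing in $t$. We omit the
argument $x$ where possible. Define the Stieltjes integrals
\[
\Psi(t)=\int_{0}^{t}e^{y}\,h(\dd y),\qquad
\Lambda(t,u)=\int_{t}^{u}(e^{u}-e^{y})\,h(\dd y).
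\]
Then $\Lambda(t,u)>0$ for $t\neq u$, and
\begin{equation}
e^{u}\,[h(u)-h(t)]=\Psi(u)-\Psi(t)+\Lambda(t,u).\label{young}
\end{equation}

Call $P_{f}$ \textsl{admissible} if $\Psi(f+a)$ is $\nu$-integrable for every
$a\in\R$. For such $f$ and a nonnull $A$, the function
\begin{equation}
a\mapsto\int_{A}\Psi(f+a)\,\dd\nu\label{range}
\end{equation}
is continuous and strictly increasing. By monotone convergence, its range is
the open interval with endpoints $\int_{A}\Psi(\pm\infty)\,\dd\nu$. This
interval contains $0$ and does not depend on $f$. In particular, each
admissible $P=P_{f}$ determines a unique function $g_{P}=f-\mathrm{const}$ with
\begin{equation}
\nu\cdot\Psi(g_{P})=0.\label{budget}
\end{equation}

\paragraph{Definition 2.1.}
The \textsl{Orlicz criterion} with generator $h$ is
\begin{equation}
S_{P}(x)=h(x,g_{P}(x)).\label{orlicz}
\end{equation}

In this section all model laws are admissible, and the functions $S_{P}$ are
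assumed integrable under the laws $Q$ at which they are evaluated.

\paragraph{Theorem 2.1.}
Formula (\ref{orlicz}) defines a criterion. Its decomposable pseudodistance is
\[
\DD_{h}(P,Q)=\frac{\nu\cdot\Lambda(g_{P},g_{Q})}{\nu\cdot e^{g_{Q}}}.
\]

\paragraph{Proof.}
Put $t=g_{P}(x)$ and $u=g_{Q}(x)$ in (\ref{young}) and integrate. The terms
with $\Psi$ vanish by (\ref{budget}).\eop

In the next theorem $Q$ need not be dominated on $B$. We fix one version of the
density of each component in (\ref{strat}), positive on its stratum.

\paragraph{Theorem 2.2.}
Orlicz criteria are stratum consistent at every $Q$. More precisely, let
$Q(A)>0$ and $R=Q(\cdot|A)\in\mathcal{R}$. For each member $P$ of
(\ref{strat}) with $P(\cdot|A)\neq R$ there is a member $P^{\ast}$ such that
\[
P^{\ast}(\cdot|A)=R,\qquad P^{\ast}(\cdot|B)=P(\cdot|B),\qquad
Q\cdot S_{P^{\ast}}>Q\cdot S_{P}.
\]

\paragraph{Proof.}
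Let $e^{r}$ be the $\nu$-density of $R$ on $A$. By the properties of
(\ref{range}), there is $a\in\R$ with
\begin{equation}
\int_{A}\Psi(r+a)\,\dd\nu=\int_{A}\Psi(g_{P})\,\dd\nu.\label{match}
\end{equation}
Put $g^{\ast}=r+a$ on $A$ and $g^{\ast}=g_{P}$ on $B$. The law
$P^{\ast}=P_{g^{\ast}}$ belongs to (\ref{strat}) and has the required
components. Since $g^{\ast}$ satisfies (\ref{budget}), it equals
$g_{P^{\ast}}$. Hence $S_{P^{\ast}}=S_{P}$ everywhere on $B$. By (\ref{young})
and (\ref{match}),
\[
Q\cdot(S_{P^{\ast}}-S_{P})=Q(A)\,e^{-a}\int_{A}\Lambda(g_{P},g^{\ast})\,\dd\nu>0.
\]
This proves the assertion.\eop

Now let $\{P_{\theta}\}$ be a smooth family with score function $s_{\theta}$.
Suppose that $h$ is smooth in $t$, and that differentiation in $\theta$ may be
interchanged with integration. Put
\[
k_{\theta}=\partial_{t}h(g_{P_{\theta}}),\qquad
a_{\theta}=\frac{P_{\theta}\cdot k_{\theta}s_{\theta}}{P_{\theta}\cdot k_{\theta}},\qquad
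\boldsymbol{I}(\theta)=P_{\theta}\cdot k_{\theta}(s_{\theta}-a_{\theta})(s_{\theta}-a_{\theta})^{\mathrm{t}}.
\]

\paragraph{Theorem 2.3.}
If $\boldsymbol{I}(\theta)$ is invertible and the influence function of the
Orlicz estimator at $P_{\theta}$ exists, then it equals
\begin{equation}
\boldsymbol{I}(\theta)^{-1}k_{\theta}(x)\,(s_{\theta}(x)-a_{\theta}).\label{ifo}
\end{equation}

\paragraph{Proof.}
The gradient of $g_{P_{\theta}}$ in $\theta$ is $s_{\theta}$ minus a constant
vector. Differentiation of (\ref{budget}) shows that this vector is
$a_{\theta}$. The estimating function is thus
$\psi_{\theta}=k_{\theta}(s_{\theta}-a_{\theta})$. Differentiating
$P_{\theta}\cdot\psi_{\theta}=0$, we find that the mean of its derivative is
$-P_{\theta}\cdot\psi_{\theta}s_{\theta}^{\mathrm{t}}=-\boldsymbol{I}(\theta)$.
Now differentiate the estimating equation at
$(1-\varepsilon)P_{\theta}+\varepsilon\delta_{x}$ in $\varepsilon$.\eop

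\paragraph{Example 2.1: R\'{e}nyi criteria.}
Let $p_{0}=\dd\nu/\dd\lambda$ be positive with
$\int p_{0}^{1+\alpha}\dd\lambda<\infty$, and let
$h(x,t)=p_{0}(x)^{\alpha}e^{\alpha t}/\alpha$. Admissibility means
$\int p^{1+\alpha}\dd\lambda<\infty$, and (\ref{budget}) becomes
$\int(p_{0}e^{g_{P}})^{1+\alpha}\dd\lambda=\int p_{0}^{1+\alpha}\dd\lambda$.
So (\ref{orlicz}) is a positive multiple of (\ref{renyi}). Theorem 2.1 then
gives the positivity in Theorem 3.3.1 of BV, and (\ref{ifo}) is the R\'{e}nyi
influence function, with $k_{\theta}$ proportional to $p_{\theta}^{\alpha}$.
The generator $h(x,t)=t$ gives the MLE.

\paragraph{Remark 2.1.}
The construction (\ref{budget}), (\ref{orlicz}) is familiar in decision theory.
One reads $\Psi$ as wealth, $h$ as its utility and (\ref{budget}) as a budget
constraint. Jose, Nau and Winkler (2008) obtain weighted versions of
(\ref{renyi}) in this way, and (\ref{young}) is the Young inequality behind the
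Orlicz norms. We claim no novelty for the construction. Our contribution is
that stratum consistency forces it.

\section{CLASSIFICATION OF STRATUM CONSISTENT CRITERIA}

An Orlicz criterion is regular if $\partial_{t}h>0$ and if $h$ and its first
three derivatives in $t$ are bounded on each strip $\X\times[-a,a]$. This
follows from the implicit function theorem applied to (\ref{budget}). The next
theorem provides the converse to Theorem 2.2.

\paragraph{Theorem 3.1.}
For a regular criterion $S$ the following conditions are equivalent.
\begin{itemize}
\item[(a)] In every family (\ref{two}), the influence function (\ref{if})
vanishes on $B$.
\item[(b)] $S$ is stratum consistent at every $Q\in\Pb$.
\item[(c)] $S$ is an Orlicz criterion whose generator is bounded on each strip
$\X\times[-a,a]$.
\end{itemize}

Thus the absence of first order bias in two-parameter families already implies,
by Theorem 2.2, exact consistency in all stratified families under gross errors
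of any mass less than one.

The proof rests on four lemmas, in all of which (a) is assumed. A nonnull set
is called \textsl{small} if its $\nu$-measure is less than $1/3$. Every nonnull
set is a finite disjoint union of small sets, and three small sets never cover
$\X$.

\paragraph{Lemma 3.1.}
For each $f\in\Li$ there is $k_{f}\in\Li$, $k_{f}>0$, such that
\begin{equation}
L_{f}v=k_{f}\,(v-\omega_{f}(v)),\qquad
\omega_{f}(v):=\frac{P_{f}\cdot k_{f}v}{P_{f}\cdot k_{f}}.\label{rank}
\end{equation}
The maps $f\mapsto k_{f}$ and $f\mapsto\omega_{f}$ are continuously
differentiable.

\paragraph{Proof.}
Fix $f$ and omit it from the notation. Since $L\one_{B}=-L\one_{A}$, condition
(a) says that
\begin{equation}
L\one_{F}\text{ is a constant multiple of }L\one_{A}\text{ on }A^{c}
\quad\text{if }F\subset A\text{ and }A\text{ is proper}.\label{star}
\end{equation}
For disjoint $E,F$ put $b(E,F)=-I(\one_{E},\one_{F})$. The function $b$ is
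symmetric, $b(E,\cdot)$ is a nonatomic signed measure on $E^{c}$, and
$b(E,E^{c})=I(\one_{E},\one_{E})>0$ for proper $E$. For pairwise disjoint
nonnull $E,F,E^{\prime},F^{\prime}$, relation (\ref{star}) with
$A=E^{\prime}\cup F^{\prime}$ gives
\begin{equation}
b(E,E^{\prime})\,b(F,F^{\prime})=b(E,F^{\prime})\,b(F,E^{\prime}).\label{cross}
\end{equation}

We first show that
\begin{equation}
L\one_{E}<0\text{ on }E^{c}\quad\text{for every proper }E.\label{neg}
\end{equation}
Otherwise the nonatomic measure $b(E,\cdot)$, whose total mass is positive,
has value zero at some nonnull $E^{\prime}\subset E^{c}$. Then
$A=E\cup E^{\prime}$ is proper. Put $B=A^{c}$. We have
$b(E,B)=b(E,E^{c})>0$, and likewise $b(E^{\prime},B)>0$. By (\ref{star}), the
measures $b(E,\cdot)$ and $b(E^{\prime},\cdot)$ are therefore positive multiples
of $b(A,\cdot)$ on $B$. Split $B$ into $F,F^{\prime}$ with
$b(A,F)=b(A,F^{\prime})=b(A,B)/2$. The right side of (\ref{cross}) is then
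positive and the left side is zero. This proves (\ref{neg}).

Let $E,E^{\prime}$ be small. By (\ref{star}) and (\ref{neg}), the ratio
$L\one_{E}/L\one_{E^{\prime}}$ is a positive constant $r(E,E^{\prime})$ outside
$E\cup E^{\prime}$. Evaluation outside three small sets gives
$r(E,E^{\prime})\,r(E^{\prime},E^{\prime\prime})=r(E,E^{\prime\prime})$. Fix a
small $E_{0}$ and put $m(E)=r(E,E_{0})$. The functions $-L\one_{E}/m(E)$,
considered on $E^{c}$, agree on the intersections of their domains. Two of
these domains suffice to cover $\X$. Hence there is a bounded $k>0$ with
\[
L\one_{E}=-m(E)\,k\text{ on }E^{c}\quad\text{for all small }E.
\]
The symmetry of $b$ gives $m(E)\,P\cdot k\one_{F}=m(F)\,P\cdot k\one_{E}$ for
disjoint small $E,F$. Any two small sets are disjoint from some third one, so
$m(E)/P\cdot k\one_{E}$ does not depend on $E$. After multiplying $k$ by a
constant, we get $L\one_{E}=-k\,\omega(\one_{E})$ on $E^{c}$. By additivity this
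holds for every set $E$. Applying it to $E^{c}$ and using $L1=0$, we get
$L\one_{E}=k(1-\omega(\one_{E}))$ on $E$. So (\ref{rank}) holds for indicators,
and by linearity and continuity for all $v$.

Finally, split $\X$ into nonnull sets $E_{1},E_{2},E_{3}$ and put
$\omega_{i}=\omega(\one_{E_{i}})$. Then
$b(E_{i},E_{j})=(P\cdot k)\,\omega_{i}\omega_{j}$. Thus the numbers
$\omega_{i}$, whose sum is one, are proportional to $1/b(E_{j},E_{l})$, where
$\{i,j,l\}=\{1,2,3\}$. Moreover, $k=L\one_{E_{i}}/(1-\omega_{i})$ on $E_{i}$.
These expressions are continuously differentiable in $f$.\eop

\paragraph{Lemma 3.2.}
There is a continuously differentiable $c:\Li\rightarrow\R$ with $c(0)=0$ and
$c^{\prime}(f)=\omega_{f}$. It satisfies $c(f+a)=c(f)+a$ for constants $a$, and
$c(f)<c(\tilde{f})$ if $f\leq\tilde{f}$, $f\neq\tilde{f}$.

\paragraph{Proof.}
Fix $f$ and let primes denote derivatives in $f$. Put
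$\Omega(u,v)=(\omega^{\prime}u)(v)-(\omega^{\prime}v)(u)$. Differentiating
(\ref{rank}) and using the symmetry of $S^{\prime\prime}(f)$, we obtain the
identity of functions
\[
(k^{\prime}u)\,(v-\omega(v))-(k^{\prime}v)\,(u-\omega(u))=k\,\Omega(u,v).
\]
Hence the number $\Omega(u,v)$ is zero if $\omega(u)=\omega(v)=0$ and $u,v$
vanish on a common nonnull set. It is also zero if $u$ or $v$ is constant,
because $\omega_{f+a}=\omega_{f}$ and $\omega_{f}(1)=1$. Split $\X$ into small
sets $E_{1},\ldots,E_{n}$. Each $v$ with $\omega(v)=0$ is the sum of the
functions
\begin{equation}
v_{j}=v\one_{E_{j}}-\frac{\omega(v\one_{E_{j}})}{\omega(\one_{E_{1}})}\,\one_{E_{1}},
\qquad1\leq j\leq n.\label{pieces}
\end{equation}
They satisfy $\omega(v_{j})=0$ and vanish outside $E_{1}\cup E_{j}$. By
bilinearity, $\Omega=0$. The differential form $\omega$ is thus closed, and by
the Poincar\'{e} lemma $c(f)=\int_{0}^{1}\omega_{zf}(f)\,\dd z$ is its
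primitive. The remaining assertions follow from $\omega_{f}(1)=1$ and
$k_{f}>0$.\eop

Put $\MM=\{g\in\Li:c(g)=0\}$. Every law in $\Pb$ is $P_{g}$ for exactly one
$g\in\MM$. A differentiable curve $g_{z}$ in $\MM$ satisfies
$\omega_{g_{z}}(\dot{g}_{z})=0$, so that
\begin{equation}
\frac{\dd}{\dd z}S(g_{z})=k_{g_{z}}\,\dot{g}_{z}.\label{curve}
\end{equation}

\paragraph{Lemma 3.3.}
Let $g,\tilde{g}\in\MM$ and $g\leq\tilde{g}$ on $E$. Then
$S(g)\leq S(\tilde{g})$ on $E$, with equality exactly where $g=\tilde{g}$.

\paragraph{Proof.}
By splitting $E$ we may assume that it is proper. For $0\leq z\leq1$ consider
$g+z(\tilde{g}-g)+a\one_{E^{c}}$. This function is at least $g$ for
$a=\Vert\tilde{g}-g\Vert_{\infty}$ and at most $\tilde{g}$ for
$a=-\Vert\tilde{g}-g\Vert_{\infty}$. The derivative of $c$ in the direction
$\one_{E^{c}}$ is positive. So exactly one value $a=a_{z}$ gives an element
$g_{z}\in\MM$, and $a_{z}$ is continuously differentiable with $a_{0}=a_{1}=0$.
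By (\ref{curve}),
\[
S(\tilde{g})-S(g)=(\tilde{g}-g)\int_{0}^{1}k_{g_{z}}\,\dd z\quad\text{on }E,
\]
and the integral is a positive function.\eop

\paragraph{Lemma 3.4.}
For every $a>0$ there is $\delta_{a}>0$ with the following property. If
$\nu(E)<\delta_{a}$, then each measurable $u:E\rightarrow[-a,a]$ has a unique
extension to an element of $\MM$ which is constant on $E^{c}$.

\paragraph{Proof.}
We show first that $c(t\one_{E_{n}})\rightarrow0$ if $t$ is fixed and
$\nu(E_{n})\rightarrow0$. Put $g_{n}=t\one_{E_{n}}-c(t\one_{E_{n}})$ and
$D_{n}=S(g_{n})-S(0)$. The functions $D_{n}$ are uniformly bounded, and
$P_{g_{n}}\rightarrow\nu$ in total variation. By (\ref{proper}),
$\nu\cdot D_{n}\leq0\leq P_{g_{n}}\cdot D_{n}$. Therefore
\begin{equation}
\nu\cdot D_{n}\rightarrow0.\label{dn}
\end{equation}
Let $t>0$ and suppose that $c(t\one_{E_{n}})\geq\delta>0$ along a subsequence.
Fix a proper $F$. The element $g^{\ast}=-\delta\one_{F}-c(-\delta\one_{F})$ of
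$\MM$ satisfies $-\delta<g^{\ast}<0$ on $F$. Along the subsequence, Lemma 3.3
gives $D_{n}\leq0$ outside $E_{n}$ and $D_{n}\leq S(g^{\ast})-S(0)<0$ on
$F\setminus E_{n}$. This contradicts (\ref{dn}). For $t<0$ the same argument
applies with all signs reversed.

Choose $\delta_{a}<1$ such that $|c(\pm(a+1)\one_{E})|<1$ whenever
$\nu(E)<\delta_{a}$. Then
\[
c(u\one_{E}-\one_{E^{c}})\leq c((a+1)\one_{E})-1<0
<1+c(-(a+1)\one_{E})\leq c(u\one_{E}+\one_{E^{c}}).
\]
The assertion follows from the continuity and strict monotonicity of $c$.\eop

\paragraph{Proof of Theorem 3.1.}
Theorem 2.2 shows that (c) implies (b). Assume (b) and take $E\subset B$ in
Theorem 1.1. Then $Q_{\varepsilon}(\cdot|A)=P(\cdot|A)$, so
$\theta_{\varepsilon}=0$. Thus $P\cdot(\one_{E}\,\IF)=0$ for all $E\subset B$,
which is (a).

Assume (a). Fix $a>0$ and split $\X$ into finitely many nonnull cells of measure
less than $\delta_{a}$. For $|t|<a$, define $h_{t}\in\Li$ on each cell as
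$S(g)$, where $g\in\MM$ is the extension of the constant $t$ from this cell
given by Lemma 3.4. By Lemma 3.3,
\[
S(g)=h_{t}\quad\text{on }\{g=t\}\qquad\text{for every }g\in\MM.
\]
So $h_{t}$ depends neither on $a$ nor on the partition. By the implicit
function theorem, the extensions are continuously differentiable in $t$, and
hence so is $t\mapsto h_{t}$. If $g\in\MM$ equals $t$ on a proper set $E$, we
may apply (\ref{curve}) to a curve $g+z\one_{E}+a_{z}\one_{E^{c}}$ in $\MM$.
This gives
\begin{equation}
k_{g}=\dot{h}_{t}\quad\text{on }\{g=t\}.\label{hdot}
\end{equation}

Choose versions of $h_{t}$ for rational $t$. Outside one null set, they are
strictly increasing in $t$, and they are bounded and Lipschitz on each bounded
interval uniformly in $x$. Extend them continuously to real $t$, and put
$h(x,t)=t$ on the null set. This defines a generator bounded on strips. For
$g\in\MM$ and rational $t<u$, Lemma 3.3 gives $h_{t}\leq S(g)\leq h_{u}$ on
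$\{t\leq g\leq u\}$. Consequently
\[
S(g)=h(\cdot,g(\cdot))\qquad\text{for every }g\in\MM.
\]

It remains to prove that $U(g):=\nu\cdot\Psi(g)$ vanishes on $\MM$. Let
$g,\tilde{g}$ lie in a fixed bounded subset of $\MM$. By (\ref{young}),
(\ref{proper}) and the Lipschitz property of $h$,
\[
U(\tilde{g})-U(g)=\nu\cdot e^{\tilde{g}}\,[S(\tilde{g})-S(g)]-\nu\cdot\Lambda(g,\tilde{g})
\geq-C\Vert\tilde{g}-g\Vert_{\infty}^{2}.
\]
Exchanging $g$ and $\tilde{g}$, we get
$|U(\tilde{g})-U(g)|\leq C\Vert\tilde{g}-g\Vert_{\infty}^{2}$. So $U$ is constant
along the Lipschitz curve $zg-c(zg)$, $0\leq z\leq1$, and $U(g)=U(0)=0$. Thus
$g=g_{P}$ for $P=P_{g}$, and (c) holds.\eop

\paragraph{Example 3.1: Power criteria.}
For (\ref{power}) and $P=P_{f}$,
\[
L_{f}v=p^{\alpha}(v-P\cdot v)-P\cdot p^{\alpha}(v-P\cdot v).
\]
If $p$ is nonconstant on $B$, then (\ref{star}) holds only if $p^{\alpha}$ has
the same conditional $P$-mean on $F$ as on $A$. This fails for some $F$ when
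$p$ is nonconstant on $A$. Hence no power criterion of positive order is
stratum consistent.

\paragraph{Remark 3.1.}
The passage from rank one conditions on derivatives to an additive
representation follows an idea from the theory of separable functions of
Leontief (1947) and Gorman (1968). Definition 1.2 is related to the subset
independence axiom of Shore and Johnson (1980), which concerns inference from
moment constraints. Diks, Panchenko and van Dijk (2011) and Holzmann and Klar
(2017) construct scores adapted to one given region. In Theorem 3.1 a single
criterion has to serve all regions.

\section{UNIQUENESS OF R\'{E}NYI PSEUDODISTANCES}

Theorem 3.1 leaves the generator free. We show that each of two natural
requirements makes it exponential or linear in $t$.

\subsection{Autonomous strata}

Stratum consistency concerns a correctly specified stratum. The next property
covers misspecified strata as well.

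\paragraph{Definition 4.1.1.}
Consider two stratified subfamilies of $\Pb$ with the same $A$ and
$\mathcal{R}$, and laws $Q,Q^{\prime}\in\Pb$ with
$Q(\cdot|A)=Q^{\prime}(\cdot|A)$. A criterion is \textsl{autonomous} if the
estimates at $Q$ in the first family and at $Q^{\prime}$ in the second have the
same set of conditional laws on $A$, whenever estimates exist in both.

\paragraph{Theorem 4.1.1.}
A regular criterion is autonomous if and only if it is an Orlicz criterion with
\begin{equation}
h(x,t)=\varphi(x)+w(x)\,\frac{e^{\alpha t}-1}{\alpha},\label{weighted}
\end{equation}
where $\alpha\in\R$, $\varphi$ and $w$ are bounded, $w>0$, and the fraction
means $t$ for $\alpha=0$.

\paragraph{Proof.}
Let $S$ be autonomous. If $Q(\cdot|A)\in\mathcal{R}$, we can take for
$Q^{\prime}$ a member of the stratified family, and this member is its own
unique estimate. So $S$ is stratum consistent and Section 3 applies.

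In (\ref{two}), the parametrized family of conditional laws on $A$ depends only
on $P(\cdot|A)$ and $F$. For $E\subset A$ in Theorem 1.1,
\[
Q_{\varepsilon}(\cdot|A)=(1-\varepsilon^{\prime})P(\cdot|A)+\varepsilon^{\prime}H,
\qquad\varepsilon^{\prime}=\varepsilon/P(A)+o(\varepsilon).
\]
By autonomy, the function $P(A)\,\IF$ on $A$ is determined by $P(\cdot|A)$ and
$F$. On $F$ it is a constant multiple of $k_{f}$ by (\ref{rank}). The multiple
is not zero, since $P\cdot(\one_{F}\,\IF)=1$. Varying $F$, we conclude that
\begin{equation}
P_{g}(\cdot|A)=P_{\tilde{g}}(\cdot|A)\quad\text{implies that }
k_{g}/k_{\tilde{g}}\text{ is constant on }A.\label{auto}
\end{equation}
Fix $t,u\in\R$ and disjoint nonnull $E,E^{\prime}$ of sufficiently small
measure. By Lemma 3.4 there are $g,\tilde{g}\in\MM$ such that $g=t$,
$\tilde{g}=0$ on $E$ and $g=t+u$, $\tilde{g}=u$ on $E^{\prime}$. Apply
(\ref{auto}) with $A=E\cup E^{\prime}$ and use (\ref{hdot}). The functions
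$\dot{h}_{t}/\dot{h}_{0}$ on $E$ and $\dot{h}_{t+u}/\dot{h}_{u}$ on $E^{\prime}$
equal the same constant. Since $E,E^{\prime}$ are arbitrary, both equal one
constant $\gamma(t)$ on all of $\X$. The function $\gamma$ is positive and
continuous, and $\gamma(t+u)=\gamma(t)\gamma(u)$. Hence
$\gamma(t)=e^{\alpha t}$, which gives (\ref{weighted}) with $w=\dot{h}_{0}$.

Conversely, assume (\ref{weighted}). Let $R,\tilde{R}\in\mathcal{R}$ have
densities $e^{r},e^{\tilde{r}}$. Call constants $a,\tilde{a}$ matched if
$\int_{A}\Psi(r+a)\,\dd\nu=\int_{A}\Psi(\tilde{r}+\tilde{a})\,\dd\nu$. Adding $y$
to both arguments multiplies a difference of values of $\Psi$ by
$e^{(1+\alpha)y}$, and a difference of values of $h$ by $e^{\alpha y}$. So all
matched pairs are common shifts of one pair, and for them the sign of
\begin{equation}
Q(\cdot|A)\cdot[h(r+a)-h(\tilde{r}+\tilde{a})]\label{sign}
\end{equation}
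depends only on $Q(\cdot|A)$, $R$ and $\tilde{R}$. As in the proof of Theorem
2.2, a matched replacement of the component on $A$ leaves the criterion
unchanged on $B$. Therefore, if estimates exist, their components on $A$ are
exactly those $R$ for which (\ref{sign}) is nonnegative for all
$\tilde{R}\in\mathcal{R}$. This proves autonomy.\eop

\paragraph{Remark 4.1.1.}
By Example 2.1, for $\alpha>0$ the generator (\ref{weighted}) gives a criterion
equivalent to (\ref{renyi}) with $\dd\lambda=w^{-1/\alpha}\dd\nu$. The theorem
thus produces the dominating measure as well as the order. Negative $\alpha$
continue the same family, and $\alpha=0$ gives the weighted conditional
likelihood of Diks, Panchenko and van Dijk (2011). The result is a statistical
counterpart of the characterization of $L_{p}$ norms by Bohnenblust (1940).

\subsection{Affine equivariance}

Let $\X=\R^{d}$, let $\lambda$ be the Lebesgue measure, and let $\nu$ have the
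density $p_{0}(x)=C(1+|x|)^{-d-1}$. With this choice, the image $\tau P$ of any
$P\in\Pb$ under an invertible affine map $\tau$ is again in $\Pb$. We call a
criterion \textsl{affine equivariant} if its estimates are equivariant in all
two-point families, that is, if
\begin{equation}
Q\cdot S_{P}\geq Q\cdot S_{P^{\prime}}\iff
\tau Q\cdot S_{\tau P}\geq\tau Q\cdot S_{\tau P^{\prime}}\label{equi}
\end{equation}
for all $P,P^{\prime},Q\in\Pb$ and all $\tau$.

\paragraph{Theorem 4.2.1.}
A regular criterion is affine equivariant and satisfies condition (a) of Theorem
3.1 if and only if it is equivalent to $\ln p$ or to the R\'{e}nyi criterion
(\ref{renyi}) of some order $\alpha>0$.

\paragraph{Proof.}
These criteria satisfy (a) by Example 2.1 and Theorem 3.1. An affine map
multiplies (\ref{renyi}) by a positive constant and adds a constant to $\ln p$,
so (\ref{equi}) holds. We prove the converse in four steps.\medskip

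\textsl{Step 1.} Put $S_{P}^{\tau}=S_{\tau P}\circ\tau$. For $P\neq P^{\prime}$,
integration against $S_{P}-S_{P^{\prime}}$ and against
$S_{P}^{\tau}-S_{P^{\prime}}^{\tau}$ defines two linear functionals on $\Li$. By
(\ref{equi}) they have the same sign on the open cone $\{e^{f}:f\in\Li\}$, and
by (\ref{proper}) both signs occur. So they have the same kernel and
\[
S_{P}^{\tau}-S_{P^{\prime}}^{\tau}=\gamma\,(S_{P}-S_{P^{\prime}}),\qquad\gamma>0.
\]
For three distinct laws, the functions $S_{P},S_{P^{\prime}},S_{P^{\prime\prime}}$
are not collinear. Otherwise one would be a convex combination of the other
two, contradicting (\ref{proper}) at the corresponding law. Hence $\gamma$ is
the same for the three pairs, and so for all pairs. We obtain
\begin{equation}
S_{\tau P}\circ\tau=\gamma_{\tau}S_{P}+\varphi_{\tau}\qquad\text{for all }P\in\Pb.
\label{aff}
\end{equation}

\textsl{Step 2.} By Theorem 3.1, $S$ is an Orlicz criterion. Put
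$G_{P}=g_{P}+\ln p_{0}$, which differs from $\ln p$ by a constant. For
$P=P_{f}$, the difference $\delta(f)=G_{\tau P}\circ\tau-G_{P}$ is constant in
$x$ and differentiable in $f$. Differentiate (\ref{aff}) in a direction $v$ and
use (\ref{curve}). For a positive function $\tilde{k}$ we get
\[
\tilde{k}\,[v-\omega_{f}(v)+\delta^{\prime}(f)v]=\gamma_{\tau}k_{f}\,[v-\omega_{f}(v)].
\]
So $\delta^{\prime}(f)v=0$ whenever $v-\omega_{f}(v)$ vanishes on a nonnull set.
Such $v$ span $\Li$ by (\ref{pieces}). Therefore
\begin{equation}
G_{\tau P}\circ\tau=G_{P}+\delta_{\tau}\label{shift}
\end{equation}
with a constant $\delta_{\tau}$ independent of $P$. By (\ref{aff}) and
(\ref{shift}), the maps $\tau\mapsto\ln\gamma_{\tau}$ and
$\tau\mapsto\delta_{\tau}$ are homomorphisms of the affine group into $\R$.
Every translation is conjugate to its own square, so both vanish on
translations.\medskip

\textsl{Step 3.} Put $K(x,t)=h(x,t-\ln p_{0}(x))-h(x,-\ln p_{0}(x))$. Then
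$S_{P}(x)=K(x,G_{P}(x))+\varphi(x)$ for a fixed function $\varphi$. For each
$t$, Lemma 3.4 shows that $\R^{d}$ is covered by countably many sets on which
some $G_{P}$ equals $t$. Using (\ref{aff}) and (\ref{shift}) for the values $t$
and $0$ and subtracting, we get
\[
K(\tau x,t+\delta_{\tau})-K(\tau x,\delta_{\tau})=\gamma_{\tau}K(x,t)
\quad\text{for almost all }x.
\]
In particular, the locally bounded function $K(\cdot,t)$ is invariant under
each translation, and hence almost everywhere constant. Applying this to
rational $t$, we find a continuous strictly increasing function $K$ such that
$K(x,t)=K(t)$ for all $t$ and all $x$ outside one null set. It satisfies
$K(0)=0$ and
\begin{equation}
K(t+\delta_{\tau})=K(\delta_{\tau})+\gamma_{\tau}K(t).\label{pexider}
\end{equation}

\textsl{Step 4.} The function $h(\cdot,1)-h(\cdot,0)=K(\ln p_{0}+1)-K(\ln p_{0})$
is bounded. Therefore $K(t+1)-K(t)$ is bounded as $t\rightarrow-\infty$, and
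$\Phi(t)=\int_{-\infty}^{t}e^{y}K(\dd y)$ is $O(e^{t})$ there. Equation
(\ref{budget}) becomes
\begin{equation}
\int\Phi(G_{P})\,\dd\lambda=\int\Phi(\ln p_{0})\,\dd\lambda\in(0,\infty)
\qquad\text{for all }P.\label{phi}
\end{equation}
Take $\tau x=2x$. If $\delta_{\tau}$ were zero, then by (\ref{shift}) the
passage from $P$ to $\tau P$ would multiply the left side of (\ref{phi}) by
$2^{d}$. So $\delta_{\tau}\neq0$. The dilations by rational powers of $2$
produce all rational multiples of this number. By (\ref{pexider}) and
continuity,
\[
K(t+u)=K(u)+\gamma(u)K(t)\quad\text{for all }t,u\in\R,
\]
where $\gamma(u)=[K(1+u)-K(u)]/K(1)$. Exchanging $t$ and $u$ shows that
$\gamma=1+\kappa K$ for a constant $\kappa$. If $\kappa=0$, then $K$ is additive
and hence linear. Otherwise $\gamma(t+u)=\gamma(t)\gamma(u)$, and $K$ is a
positive multiple of $(e^{\alpha t}-1)/\alpha$ with $\alpha\neq0$. The bound on
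the increments at $-\infty$ excludes $\alpha<0$.

Put $\alpha=0$ in the linear case. In both cases $\Phi$ is proportional to
$e^{(1+\alpha)t}$. By (\ref{phi}), $e^{G_{P}}$ is a fixed multiple of
$p/\Vert p\Vert_{1+\alpha}$. Substitution in $S_{P}=K(G_{P})+\varphi$ completes
the proof.\eop

\subsection{Applications in the normal family}

Normal laws do not belong to the family $\Pb$ of Subsection 4.2, but the
conclusion of Theorem 4.2.1 extends to them without further smoothness. Let
$\PP\supset\Pb$ be a convex family of laws with positive densities $p$ such that
$p/p_{0}$ is bounded. Suppose that $P_{f}\in\PP$ implies $P_{f+u}\in\PP$ for all
$u\in\Li$. Such a family may contain all nonsingular normal laws.

\paragraph{Corollary 4.3.1.}
Let $S$ be a criterion on $\PP$ whose restriction to $\Pb$ is regular, affine
equivariant and satisfies (a). Then on the whole of $\PP$ it is equivalent to
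$\ln p$ or to (\ref{renyi}).

\paragraph{Proof.}
By Theorem 4.2.1 we may assume that $S=S^{0}$ on $\Pb$, where $S_{P}^{0}$ is
(\ref{renyi}) or $\ln(p/p_{0})$. The function $V(Q)=Q\cdot S_{Q}$ is convex,
being a supremum of affine functions. Put $V^{0}(Q)=Q\cdot S_{Q}^{0}$. For
$P\in\PP$ and $0<t<1$, the law $Q_{t}=(1-t)P+t\nu$ is in $\Pb$, and
\[
Q_{t}\cdot S_{P}\leq V(Q_{t})\leq(1-t)V(P)+tV(\nu).
\]
Hence $V(P)=\lim_{t\downarrow0}V^{0}(Q_{t})=V^{0}(P)$ by dominated convergence.
Thus $Q\cdot S_{P}\leq V^{0}(Q)$ on $\PP$, with equality at $Q=P$.
Differentiation along the densities $p(1+tu)$, with $u\in\Li$ and $P\cdot u=0$,
gives $P\cdot u(S_{P}-S_{P}^{0})=0$. So $S_{P}-S_{P}^{0}$ is constant, and its
$P$-mean is zero.\eop

\paragraph{Example 4.3.1: Gross errors in the tails.}
Let $A$ be a ball, let $\mathcal{R}$ consist of the normal laws conditioned on
$A$, and let $\mathcal{N}=\{\nu(\cdot|B)\}$. Let
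\[
Q=(1-\varepsilon)N(\mu_{0},\Sigma_{0})+\varepsilon H,\qquad H(A)=0,\quad
0\leq\varepsilon<1.
\]
A normal law is determined by its conditional law on $A$. By Theorem 2.2, every
R\'{e}nyi estimate at $Q$ in (\ref{strat}) has the parameters
$(\mu_{0},\Sigma_{0})$, for all $\varepsilon$ and $H$. The same holds for every
Orlicz criterion under the integrability assumptions of Section 2.

\paragraph{Example 4.3.2: Orlicz estimators of location.}
Now take $d=1$ and $\nu=N(0,1)$, with density $p_{0}$. Let $W$ be a positive
bounded continuous function on $[0,\infty)$. Put $h(x,t)=K(t+\ln p_{0}(x))$,
where
\[
K^{\prime}(t)=W\Big(\sqrt{2\max\{\ln p_{0}(0)-t,\,0\}}\Big).
\]
Equation (\ref{budget}) again has the form (\ref{phi}), which is invariant under
translations. For $P=N(\mu,1)$ this gives $S_{P}(x)=K(\ln p_{0}(x-\mu))$, with
the estimating function $W(|x-\mu|)(x-\mu)$. The weights
$W(r)=e^{-\alpha r^{2}/2}$ give the R\'{e}nyi estimators. The weights
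$W(r)=\min\{1,b/r\}$ give Huber's estimators, which minimize the asymptotic
variance under a bound on the influence function (Hampel et al., 1986). So the
Orlicz class contains these optimal estimators, which (\ref{renyi}) with
Lebesgue measure does not produce.

\paragraph{Conclusion 4.3.1.}
Among regular decomposable pseudodistances on $\R^{d}$, stratum consistency and
affine equivariance together leave only the R\'{e}nyi estimators and the MLE.
Neither requirement can be dropped. The power criteria are equivariant but not
stratum consistent, and the other Orlicz criteria are stratum consistent but
not equivariant. If the influence function in the normal location model is also
to be bounded, only the R\'{e}nyi estimators of positive order remain.

\paragraph{Problem 4.3.1.}
Theorem 2.2 needs no differentiability, but our proof of its converse uses
second derivatives. We do not know whether every stratum consistent criterion
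for which $f\mapsto S(f)$ is merely continuous is an Orlicz criterion.

\section*{REFERENCES}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and
efficient estimation by minimising a density power divergence.
\textsl{Biometrika} 85, 549--559.

Bohnenblust, F. (1940). An axiomatic characterization of $L_{p}$-spaces.
\textsl{Duke Math. J.} 6, 627--640.

Broniatowski, M. and Vajda, I. (2009). Several applications of divergence
criteria in continuous families. arXiv preprint; published in
\textsl{Kybernetika} 48 (2012). Theorem numbers refer to the preprint.

Diks, C., Panchenko, V. and van Dijk, D. (2011). Likelihood-based scoring rules
for comparing density forecasts in tails. \textsl{J. Econometrics} 163,
215--230.

Eguchi, S., Komori, O. and Kato, S. (2011). Projective power entropy and maximum
Tsallis entropy distributions. \textsl{Entropy} 13, 1746--1764.

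Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small
bias against heavy contamination. \textsl{J. Multivariate Anal.} 99,
2053--2081.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules,
prediction, and estimation. \textsl{J. Amer. Statist. Assoc.} 102, 359--378.

Gorman, W. M. (1968). The structure of utility functions. \textsl{Rev. Econom.
Stud.} 35, 367--390.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986).
\textsl{Robust Statistics: The Approach Based on Influence Functions.} Wiley.

Holzmann, H. and Klar, B. (2017). Focusing on regions of interest in forecast
evaluation. \textsl{Ann. Appl. Statist.} 11, 2404--2431.

Jose, V. R. R., Nau, R. F. and Winkler, R. L. (2008). Scoring rules, generalized
entropy, and utility maximization. \textsl{Oper. Res.} 56, 1146--1157.

Kanamori, T. and Fujisawa, H. (2014). Affine invariant divergences associated
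with proper composite scoring rules and their applications. \textsl{Bernoulli}
20, 2278--2304.

Leontief, W. (1947). Introduction to a theory of the internal structure of
functional relationships. \textsl{Econometrica} 15, 361--373.

Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal
robustness-efficiency tradeoffs for a general class of minimum divergence
estimators. arXiv:2607.04343.

Shore, J. E. and Johnson, R. W. (1980). Axiomatic derivation of the principle of
maximum entropy and the principle of minimum cross-entropy. \textsl{IEEE Trans.
Inform. Theory} 26, 26--37.

\endgroup
\end{document}
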